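# CONSISTENT ESTIMATION OF A LINEAR RELATION WITH ERRORS IN INFINITELY MANY DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**0. Introduction and Summary.** A point $\xi(\cos\alpha,\sin\alpha)$, with $\xi$ not normal, is observed with an independent error. Reiersøl [11] showed that $\alpha$ is identified when the error is normal. Neyman [8] allowed, in addition, arbitrary independent errors along the two axes. Rubin [12] gave a strongly consistent estimate for the first problem, remarked that his method extends to the second, and showed that continuously identified parameters are consistently estimable. We ask how many more error directions can be admitted.

Our error is a convergent series of independent components whose directions lie in a known closed set $D$ not containing $\alpha$. The answer is governed by the Chebyshev numbers of $D$. Suppose, for instance, that $D$ consists of finitely many sequences $\omega_l+j^{-\gamma_l}$, $j\ge1$, and their distinct limits $\omega_l$. Put $\Gamma=\sum_l1/\gamma_l$.

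- For otherwise unrestricted errors, $\alpha$ is consistently estimable if and only if $\Gamma<1$.
- For errors whose characteristic functions have no real zeros, the condition is $\Gamma\le2$.
- For errors with an exponential moment, and now for arbitrary closed $D$, the condition is that $D$ have logarithmic capacity zero.

Rubin's minimum distance estimate succeeds in all the positive cases. In the negative cases two different slopes give exactly the same distribution.

We also bound the minimax error from both sides when $\xi$ is Poisson, the errors have bounded second moment, and $\alpha$ stays away from $D$. It is of order $n^{-1/2}$ exactly when $D$ is finite. For the sets above with $\Gamma<1$ it is $n^{-(1-\Gamma)/2+o(1)}$.

For finite $D$, identification follows from the uniqueness theorem of Kagan, Linnik and Rao [6, Chapter 10]; see [13] for recent work. Root-$n$ estimation with normal errors is treated in [2]. The papers [1] and [14] show that models with many, but finitely many, components can be hard to distinguish, and [1] also uses Poisson variables. Infinite series occur in the Darmois–Skitovich theorem [5], but there one of the two competing representations has only two components.

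**1. Statement of the theorem.** Directions are angles mod $\pi$, and $e(\theta)=(\cos\theta,\sin\theta)$. Let $D$ be a closed set of directions which contains at least two and omits at least one. An *error* is a random vector
$$U=N+\sum_j\eta_je(\theta_j),\qquad\theta_j\in D,$$
where $N$ is normal, the summands are independent, and the series converges with probability one. Degenerate normal laws count as normal. We say that $U$ has an exponential moment if $Ee^{w|U|}<\infty$ for some $w>0$.

A *structure* $(\alpha,\xi,U)$ consists of a direction $\alpha\notin D$, a non-normal variable $\xi$, and an independent error $U$. It generates the distribution $F$ of $\xi e(\alpha)+U$. Let $\mathfrak F$ be the family of all such distributions. As in [12], $\alpha$ is *continuously identified* at $F$ if $\alpha_k\to\alpha$ for every sequence of structures whose distributions converge weakly to $F$.

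Put $T_0=1$ and
$$T_m=\min_{\theta_1,\dots,\theta_m\in D}\ \max_{\theta\in D}\ \prod_{i=1}^m|\sin(\theta-\theta_i)|,\qquad\tau_m=T_m^{1/m}.$$
Since $T_{m+m'}\le T_mT_{m'}\le1$, the numbers $\tau_m$ converge to $\tau=\inf\tau_m$. The limit is zero exactly when $\{e^{2i\theta}:\theta\in D\}$ has logarithmic capacity zero [10, Section 5.5]. This holds for every countable $D$.

THEOREM 1. *Let $(\alpha,\xi,U)$ generate $F$. Then $\alpha$ is continuously identified at $F$ in each of the following cases:*

*(a) $m\tau_m\to0$;*

*(b) $\tau_m=O(m^{-1/2})$, and the characteristic function of $U$ has no real zeros;*

*(c) $\tau=0$, and $U$ has an exponential moment;*

*(d) $Ee^{w|U|}<\infty$ for every $w$, or $\xi$ has no exponential moment.*

The competing structures need not satisfy any of these conditions.

We shall use the following form of Marcinkiewicz's theorem, due to Ostrovskii [9] and Zimogljad [15]; a short proof is in [3]. If $Ee^{s\eta}=e^{H(s)}$ with $H$ entire, and $M(r)=\max_{|s|\le r}|H(s)|$ satisfies
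$$\liminf_{r\to\infty}r^{-1}\log^+M(r)=0,\tag{1}$$
then $\eta$ is normal.

Write $\psi$ for characteristic functions in the plane and $\varphi$ for those on the line. The letters $C,c$ denote positive constants which may change from line to line. Give the argument $t$ of $\psi$ the coordinates $t=xe(\alpha+\pi/2)+ye(\alpha)$. Then
$$t\cdot e(\alpha)=y,\qquad t\cdot e(\theta)=\sin(\theta-\alpha)(x+zy),\qquad z=\cot(\theta-\alpha).$$
We absorb the sine in the corresponding variable, so that each component contributes a factor $\varphi(x+zy)$. As $\theta$ ranges over $D$, $z$ ranges over a compact set $K$. If $|z|,|z'|\le Z$, then
$$|\sin(\theta-\theta')|\le|z-z'|\le(1+Z^2)|\sin(\theta-\theta')|.\tag{2}$$

Suppose the theorem false. Then there are structures $(\alpha_k,\xi_k,U_k)$ with $F_k\to F$ and $\alpha_k\to\alpha'\ne\alpha$. Regard $\xi_ke(\alpha_k)$ as one more component of $F_k$, the *latent* one. After dropping finitely many $k$, all the numbers $z$, including those in $K$, are bounded by some $Z\ge1$. We may also fix $0<\rho\le1$ such that $|\psi_F|^2$ and all $|\psi_{F_k}|^2$ exceed $1/2$ on the square $|x|,|y|\le\rho$.

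For any variable $\eta$, let $\eta^\circ$ be the difference of two independent copies. Put
$$A(y)=\log|\varphi_\xi(y)|^2=\log|\psi_F|^2-\log|\psi_U|^2,\qquad|y|\le\rho,\tag{3}$$
the second equality holding where $\psi_U\neq0$. We shall show that $\xi^\circ$ is normal. By Cramér's theorem $\xi$ is then normal, a contradiction.

LEMMA.¹ *Let $\Omega=(-R,R)\times(-\rho,\rho)$. Suppose that $A(y)$ is the limit in $L^1(\Omega)$ of functions*
$$q(x,y)+\sum_{i=1}^{\ell}h_i(x+\zeta_iy)+\sum_jg_j(x+z_jy),$$
*where $q$ is a quadratic form, all terms are integrable, $|\zeta_i|\le Z$, $z_j\in K$, and*
$$\sum_j\int_{-R}^R|g_j(x+z_jy)|\,dx\le BR\qquad(|y|<\rho).$$
*Here $\ell$ and $B$ are fixed along the sequence. Then $A$ is infinitely differentiable on $(-\rho,\rho)$, and*
$$|A^{(m)}(y)|\le B\,(Cm/R)^m\,T_{m-\ell},\qquad m\ge\max(3,\ell),$$
*where $C$ depends only on $Z$.*

Let $p$ be the monic polynomial whose roots are the $\zeta_i$ and the $m-\ell$ points of $K$ at which $T_{m-\ell}$ is attained. By (2), $|p|\le C^mT_{m-\ell}$ on $K$. Let $L$ be the product of the operators $\partial_y-u\partial_x$ over the roots $u$ of $p$. In the sense of distributions,
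$$Lq=0,\qquad LA=A^{(m)},\qquad L\,g(x+zy)=p(z)\,\partial_x^mg(x+zy).$$
In particular, $L$ annihilates the terms $h_i$.

Convolve a smooth density, supported in $(-R/2,R/2)$ and bounded by $2/R$, with $m$ uniform densities on $(-R/(2m),R/(2m))$. The result $\chi$ is supported in $(-R,R)$ and satisfies
$$|\chi^{(i)}|\le(2/R)(2m/R)^i,\qquad i\le m.$$
Test against $\chi(x)f(y)$, where $f$ is smooth with compact support in $(-\rho,\rho)$. The coefficients of $L$ stay bounded along the sequence, so in the limit
$$|\langle A^{(m)},f\rangle|\le C^mT_{m-\ell}\cdot BR\cdot\sup|\chi^{(m)}|\cdot\int|f|.$$
This proves the lemma.

Each of $-\log|\psi_U|^2$ and $-\log|\psi_{F_k}|^2$ is a nonnegative quadratic form plus a sum of nonnegative terms $-\log|\varphi(x+zy)|^2$. On the square, each is at most $\log2$, and $\log|\psi_{F_k}|^2\to\log|\psi_F|^2$ uniformly. By (3) the lemma applies with $R=\rho$, $B=3$ and $\ell=1$, the term $h_1$ being the latent one. Thus $|A^{(m)}|\le C^mm!\,T_{m-1}$ for $m\ge3$.

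It follows that $A$ is analytic. Hence $\xi^\circ$, and therefore $\xi$, has an exponential moment. This disposes of the second alternative in (d). The cumulants $\kappa_m$ of $\xi^\circ$ satisfy $|\kappa_m|=|A^{(m)}(0)|$, so
$$|\kappa_m|\le C^mm!\,T_{m-1}.\tag{4}$$
Put $H(s)=\sum\kappa_ms^m/m!$. If $H$ is entire, then $Ee^{s\xi^\circ}=e^{H(s)}$ everywhere, since a moment generating function is singular at any finite end of its interval of convergence. It remains to verify (1).

In case (a), (4) gives $|\kappa_m|^{1/m}\to0$, which implies (1).

The other cases require long rectangles. For a component $\eta$ put $v=E\min\{1,(\eta^\circ)^2\}$. Average the inequality $1-|\varphi(x)|^2\le-\log|\varphi(x)|^2$ over $|x|\le\rho$. The average on the left is at least $c\rho^2v$. Hence the sum of the $v$ over all components of $F_k$ and of $U$ is bounded by a constant $V$ independent of $k$.

Let $R\ge Z$. Call a component *exceptional* if it is latent or if $R^2v>1/4$. On $\Omega$ we have $|x+zy|\le2R$, and so $1-|\varphi|^2\le2R^2v$. Therefore
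$$\sum_{\text{not exceptional}}-\log|\varphi(x+zy)|^2\le4R^2V\quad\text{on }\Omega.\tag{5}$$
The number $\ell_k(R)$ of exceptional components is at most $1+4R^2V$. Integrating the contribution of each component separately also gives
$$\int_Z^\infty\ell_k(R)R^{-3}\,dR\le\tfrac12+2V.\tag{6}$$

Consider case (b). By Fatou's lemma, (6) holds for $\ell(R)=\liminf_k\ell_k(R)$. Hence $\ell(R)\log R=o(R^2)$ along some sequence $R\to\infty$.

Fix such an $R$, and pass to a subsequence on which $\ell_k(R)=\ell(R)=\ell$. Since $\psi_F$ has no zero on the closure of $\Omega$, the functions $\log|\psi_{F_k}|^2$ converge uniformly there. Apply the lemma with the exceptional components as the $h_i$ and, by (5), with $B=8R^2V$. Using (4) for the orders below $\ell+3$, we find for large $r$
$$M(r)\le(\ell+3)(Cr)^{\ell+2}+8R^2V(Cr/R)^{\ell}\sum_mT_m(Cr/R)^m.$$
The hypothesis gives $T_m\le C^m/\sqrt{m!}$, so $\sum T_mu^m\le Ce^{Cu^2}$ by Schwarz's inequality. Thus $H$ is entire. Take $r=\epsilon R^2$ with $0<\epsilon<1$. Then
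$$\log^+M(r)\le C(\ell\log R+\epsilon^2R^2).$$
The lower limit in (1) is therefore at most $C\epsilon$, and $\epsilon$ is arbitrary.

Finally, suppose that $Ee^{w|U|}<\infty$. For $|y|\le\rho$, the function $x\mapsto\psi_U(x,y)$ is analytic in the strip $0<\operatorname{Im}x<w$, and is continuous and bounded by $Ee^{w|U|}$ on its closure. At a point $iv_0$ close enough to $0$, its modulus is at least $1/2$ for all these $y$. The harmonic measure of the strip at $iv_0$ has density at least $c_we^{-\pi|x|/w}$ on the real axis. Subharmonicity gives
$$\int_{-R}^R-\log|\psi_U(x,y)|^2\,dx\le C_we^{\pi R/w}.\tag{7}$$

Since $\psi_F$ may now have zeros, we modify the approximating sequence. Write $|\psi_{F_k}|^2=\Pi_ke^{-S_k}$, where $\Pi_k$ is the product of the factors from exceptional components. The $S_k$ are uniformly bounded on $\Omega$, by (5) and the bound for the quadratic forms on the square.

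The symmetrized components form a tight family, because $|\varphi(x)|\ge|\psi_{F_k}(x,0)|$. Along a subsequence the exceptional ones are therefore constant in number, and their symmetrized laws and their values of $z$ converge. Then $\Pi_k$ converges uniformly to a product $\Pi$ of the same form, and
$$1\ge\Pi\ge|\psi_F|^2\ge\tfrac12|\psi_U|^2\quad\text{on }\Omega.$$
By (7), $\log\Pi$ is integrable and $\psi_F\ne0$ almost everywhere. Bounded convergence gives $\log\Pi-S_k\to\log|\psi_F|^2$ in $L^1(\Omega)$.

Apply the lemma to $\log\Pi-S_k-\log|\psi_U|^2$, with only the latent term as $h_1$. By (5) and (7) we may take $B=C_we^{\pi R/w}$. The choice $R=wm$ yields, for large $m$,
$$|\kappa_m|\le C_w(C/w)^mT_{m-1},$$
with $C$ independent of $w$. Hence $\limsup|\kappa_m|^{1/m}\le C\tau/w$. The upper limit is zero in case (c), and also when $w$ can be taken arbitrarily large. Thus (1) holds and the theorem is proved.

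¹ Removing components by differencing is the classical device of [6]. The cutoff functions are standard in the study of analytic regularity [4].

**2. Examples.** The exponents $1$ and $1/2$ and the capacity condition in Theorem 1 cannot be improved.

THEOREM 2. *Let $\alpha,\alpha'\notin D$. In each of the following cases there are a nondegenerate Poisson variable $\xi$ and errors $U,U'$, independent of $\xi$, such that $\xi e(\alpha)+U$ and $\xi e(\alpha')+U'$ have the same distribution.*

*(a) If $\inf m\tau_m>0$, the errors can have moments of all orders.*

*(b) If $\inf_{m\ge2}m^{1/2}\tau_m/\log m>0$, they can have finite variance and characteristic functions without real zeros.*

*(c) If $\tau>0$, they can have an exponential moment and characteristic functions without real zeros.*

It suffices to find, for every sufficiently small Poisson mean $\mu$, errors of the required kind with
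$$\xi e(\alpha)+U_1\overset d=U_2.\tag{8}$$
For if also $\xi e(\alpha')+U_3\overset d=U_4$, we take the independent sums $U=U_1+U_4$ and $U'=U_3+U_2$.

Keep the coordinates of Section 1. Choose Leja points [7] in $K$: the point $z_0$ is arbitrary, and $z_m$ maximizes the modulus of $p_m(z)=\prod_{i<m}(z-z_i)$ on $K$. By (2), $|p_m(z_m)|\ge T_m$. Whenever $T_m>0$, put
$$w_{mj}=\prod_{i\le m,\ i\ne j}(z_j-z_i)^{-1},\qquad j\le m.$$
We claim that
$$\sum_j|w_{mj}|\le2^m/T_m.\tag{9}$$

Take values $f_j$ with $|f_j|\le1$. Let $I_m$ be the polynomial interpolating them at $z_0,\dots,z_m$, with $I_{-1}=0$. Then $I_m=I_{m-1}+a_mp_m$, where $a_m=\sum_jw_{mj}f_j$. In the maximum norm on $K$,
$$\|a_mp_m\|=|f_m-I_{m-1}(z_m)|\le1+\|I_{m-1}\|.$$
By induction $1+\|I_{m-1}\|\le2^m$. Thus $|a_m|\le2^m/T_m$, which gives (9).

Lagrange interpolation of $z\mapsto(x+zy)^m$, evaluated at $z=\cot\delta$, gives
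$$(y\cos\delta+x\sin\delta)^m=\sum_{j\le m}w_{mj}\prod_{i\le m,\ i\ne j}(\cos\delta-z_i\sin\delta)\;(x+z_jy)^m.\tag{10}$$
By continuity this holds also at $\delta=0$. Hence
$$\mu(e^{iy}-1)=\mu(iy-y^2/2)+\sum_jd_j(x+z_jy),\qquad d_j(s)=\mu\sum_{m\ge\max(j,3)}w_{mj}\frac{(is)^m}{m!},\tag{11}$$
wherever the double series converges absolutely. By (9),
$$\sum_j|w_{mj}|/m!\le\bigl(2e/(m\tau_m)\bigr)^m.\tag{12}$$
So (11) holds near the origin in case (a), and everywhere in cases (b) and (c). Each $d_j$ is Hermitian and is $O(s^3)$ at zero.

Let $N$ be the normal vector with characteristic function $\exp\{\mu(iy-y^2/2)\}$. Fix also a smooth nonnegative characteristic function $g$ supported in $[-1,1]$, for example the normalized convolution square of a smooth, even, nonnegative bump.

*Case (a).* For some $\rho>0$, the maxima $m_j$ of $|d_j|$ on the complex disc $|s|\le3\rho$ have a finite sum. Let $h$ be a smooth even cutoff, equal to $1$ on $[-\rho,\rho]$ and supported in $[-2\rho,2\rho]$. By Fourier inversion and Cauchy's estimates,
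$$h(s)d_j(s)=\int(e^{isu}-1)k_j(u)\,du,\qquad\int(1+|u|)^p|k_j(u)|\,du\le C_pm_j$$
for every $p$, with $k_j$ real.

Let $V_\pm$ be the error whose $j$th component has direction $z_j$ and is compound Poisson with Lévy density $k_j^\pm$. Both errors have all moments. On the neighborhood of the origin where $|x+zy|\le\rho$ for all $z\in K$,
$$\psi_{V_+}/\psi_{V_-}=\exp\sum_jd_j(x+z_jy).\tag{13}$$
For large $a$, the error $W$ with characteristic function $g(a(x+z_0y))\,g(a(x+z_1y))$ has $\psi_W=0$ outside this neighborhood.² It too has all moments. By (11), relation (8) holds with $U_1=V_-+W$ and $U_2=N+V_++W$.

In the other two cases we construct $\varphi_j$ such that $\varphi_j$ and $\varphi_je^{d_j}$ are both characteristic functions, without real zeros, with mean zero and summable variances. Let $U_1$ have components with characteristic functions $\varphi_j$ in the directions $z_j$. Let $U_2$ be $N$ plus the components with characteristic functions $\varphi_je^{d_j}$. The series converge with probability one. The infinite products converge absolutely, so they have no real zeros, and (11) gives (8).

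*Case (b).* We have $m\tau_m\ge r_m$ for $m\ge3$, where $r_m=c\sqrt{m+1}\,\log(m+2)$. Note that $\sum r_j^{-2}<\infty$. By (12), the entire function $\tilde d_j(s)=d_j(r_js/(8e))$ is bounded by $\mu$ on $|s|\le2$.

Let $\varphi_*(s)=(1+|s|)e^{-|s|}$, the characteristic function of the density $(2/\pi)(1+u^2)^{-2}$. The density $f_*$ belonging to $\varphi_*g$ lies between two positive multiples of $(1+u^2)^{-2}$.

For smooth Hermitian $k$ put $\|k\|=\sum_{i\le4}\int|k^{(i)}|$. The inverse transform of $k$ is real and bounded in modulus by $C\|k\|(1+u^2)^{-2}$. Hence there is an $\epsilon_0>0$ such that, if $\|k\|\le2\epsilon_0$, then $\varphi_*(g+k)$ is the transform of a function lying between $f_*/2$ and $3f_*/2$.

For small $\mu$, Cauchy's estimates give $\|g(e^{\tilde d_j}-1)\|\le\epsilon_0$ for all $j$. Choose a smooth, even, strictly positive $b_j$ with $\|b_j\|\le\epsilon_0$ and $\|b_je^{\tilde d_j}\|\le\epsilon_0$. A locally finite sum of bumps with small enough coefficients will do. Put
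$$\tilde\varphi_j=\varphi_*(g+b_j)/(1+b_j(0)).$$
Since $(g+b_j)e^{\tilde d_j}=g+g(e^{\tilde d_j}-1)+b_je^{\tilde d_j}$, both $\tilde\varphi_j$ and $\tilde\varphi_je^{\tilde d_j}$ are characteristic functions. They have no real zeros, mean zero and uniformly bounded variances. Take $\varphi_j(s)=\tilde\varphi_j(8es/r_j)$. The variances are then $O(r_j^{-2})$.

*Case (c).* Put $a=4/\tau$ and $w=1/(2a)$, and let $\mu\le1/12$. By (9), $|d_j(s)|\le\mu2^{-j}e^{a|s|}$. Put $\beta_j=12\mu2^{-j}$. In the strip $|\operatorname{Im}s|\le2w$, with $\sigma=\operatorname{Re}s$,
$$|d_j(s)|\le\tfrac12\beta_j\cosh a\sigma\le\beta_j\operatorname{Re}\cosh as.$$
Let $E_j(s)$ be either $\beta_j(1-\cosh as)$ or $\beta_j(1-\cosh as)+d_j(s)$. In both cases $\operatorname{Re}E_j\le1$ and $|E_j|\le3\beta_j\cosh a\sigma$ in the strip. Therefore
$$|e^{E_j(s)}-1|\le C\min(1,\mu2^{-j}e^{a|\sigma|}).$$

Put $\epsilon_j=(j+1)^{-3/2}$ and
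$$J_j=\int e^{-\epsilon_j\sigma^2/2}\min(1,\mu2^{-j}e^{a|\sigma|})\,d\sigma.$$
Splitting at $|\sigma|=j\log2/(2a)$ gives $J_j\le C\epsilon_j^{-1/2}(2^{-j/2}+e^{-c\sqrt j})$, uniformly in $\mu$. For fixed $j$, $J_j\to0$ as $\mu\to0$. Hence $\sup_jJ_j/\epsilon_j\to0$ as $\mu\to0$. By a shift of contour, the inverse transform $k_j$ of $e^{-\epsilon_js^2/2}(e^{E_j}-1)$, which is real, satisfies $|k_j(u)|\le CJ_je^{-2w|u|}$.

Let $\Lambda_j$ be the mixture of the point mass at zero and the density $(w/2)e^{-w|u|}$, with weights $1-\epsilon_j$ and $\epsilon_j$. Its characteristic function $\hat\Lambda_j$ is positive. Let $f_j$ be the density of the convolution of $\Lambda_j$ with the centered normal law of variance $\epsilon_j$. Then
$$f_j(u)\ge c\epsilon_je^{-w|u|},\qquad|k_j*\Lambda_j(u)|\le CJ_je^{-w|u|}.$$
For small $\mu$ and all $j$, the function $\hat\Lambda_j(s)e^{-\epsilon_js^2/2}e^{E_j(s)}$ is thus the transform of a function lying between $f_j/2$ and $3f_j/2$. It has value $1$ and derivative $0$ at the origin, and no real zeros. The two choices of $E_j$ give $\varphi_j$ and $\varphi_je^{d_j}$.

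Finally, $\int u^2e^{w|u|/2}f_j(u)\,du\le C\epsilon_j$. So the variances are summable, and the moment generating functions are at most $1+C\epsilon_j$ on $[-w/2,w/2]$. By Fatou's lemma both errors have an exponential moment. This proves the theorem.

² This is the classical way of making cancellation fail for convolutions, which goes back to Khintchine.

**3. Applications.** Let $\lambda$ be the standard normal distribution in the plane, and let $\psi_n$ be the sample characteristic function of $n$ independent observations from $F$. Following [12], choose a structure whose distribution $F_n$ satisfies
$$\int|\psi_n-\psi_{F_n}|^2\,d\lambda<\inf_{G\in\mathfrak F}\int|\psi_n-\psi_G|^2\,d\lambda+\frac1n,$$
and let $a_n$ be its direction. The choice can be made measurably from a countable dense subfamily.

With probability one, $\psi_{F_n}\to\psi_F$ in $L^2(\lambda)$, and hence $F_n\to F$. So $a_n\to\alpha$ with probability one in every case of Theorem 1, and we need not know which case holds. In the cases of Theorem 2 no estimate is consistent.

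For the sets described in the introduction, we claim that
$$c\,m^{-1/\Gamma}\le\tau_m\le C\,m^{-1/\Gamma}.\tag{14}$$
It is enough to consider large $m$. Put $m_l=\lfloor m/(\Gamma\gamma_l)\rfloor$, and include among $\theta_1,\dots,\theta_m$ the first $m_l$ terms of the $l$th sequence, for each $l$. On that sequence and at its limit, the product defining $T_m$ is at most $(m_l!)^{-\gamma_l}\le C^mm^{-m/\Gamma}$.

For the lower bound, put $n_l=m_l+2$ and take the terms with $n_l<j\le2n_l$. There are at least $m+1$ of them in all, and within the $l$th sequence they are at least $cn_l^{-\gamma_l-1}$ apart. For any one of them, the product of the absolute sines of its distances to the others is at least
$$c^m\,n_l^{-(\gamma_l+1)(n_l-1)}(n_l-1)!\ \ge\ c^mm^{-m/\Gamma}.$$
Keeping only $m+1$ points does not decrease these products. The divided difference of a monic polynomial of degree $m$ at the corresponding points of $K$ equals $1$. With (2), this gives $T_m\ge c^mm^{-m/\Gamma}$ and proves (14).

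The three criteria in the introduction now follow from Theorems 1 and 2. For example, $\alpha$ is consistently estimable with unrestricted errors in the directions $j^{-2}$, and also with unrestricted errors in the directions $\pi/2+j^{-2}$. It is not identified when both sequences are admitted, unless the errors are restricted.

The same numbers $T_m$ control the accuracy of estimation. Put
$$\Delta_n(b)=\inf_{m\ge3}\ b^m\,m!\,(T_m+n^{-1/2}).$$

THEOREM 3. *Let $I$ be a nondegenerate compact arc disjoint from $D$. Let $\mathcal S$ consist of the structures with $\alpha\in I$, $\xi$ Poisson of mean one, and $E|U|^2\le1$. There are positive constants $b_1,b_2$, depending only on $D$ and $I$, with the following properties.*

*(i) For every $n$ and every estimate, there is a structure in $\mathcal S$ at which the error of estimation is at least $\Delta_n(b_1)$ with probability at least $1/4$.*

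*(ii) The error of $a_n$ is $O_P(\Delta_n(b_2))$, uniformly over $\mathcal S$.*

If $D$ is finite, then $T_m=0$ for large $m$, and both bounds are of order $n^{-1/2}$. If $D$ is infinite, then every $T_m$ is positive while $b^mm!\to\infty$, so $n^{1/2}\Delta_n(b)\to\infty$. Under (14) with $\Gamma<1$, the two terms balance when $m\log m\sim(\Gamma/2)\log n$, and both bounds are $n^{-(1-\Gamma)/2+o(1)}$.

We prove (ii) first. Since $E|\psi_n-\psi_F|^2\le1/n$, the distance $\epsilon_n=\|\psi_{F_n}-\psi_F\|_{L^2(\lambda)}$ is $O_P(n^{-1/2})$ uniformly. The distributions generated by $\mathcal S$ form a tight family, so $|\psi_F|^2\ge3/4$ on a fixed square $|x|,|y|\le\rho\le1$. By tightness and the continuity theorem, $|\psi_{F_n}|^2\ge1/2$ there once $\epsilon_n$ is below a fixed constant. In that event
$$A(y)=\log|\psi_{F_n}|^2-\log|\psi_U|^2+r(x,y),\qquad\iint|r|\le C\epsilon_n,$$
on the square, where now $A(y)=2(\cos y-1)$.

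Put $\delta=a_n-\alpha$. Repeat the proof of the lemma with
$$L=(\sin\delta\,\partial_y-\cos\delta\,\partial_x)\prod_{i=1}^m(\partial_y-u_i\partial_x),$$
where the $u_i$ attain $T_m$. The first factor annihilates the latent component of $F_n$. Construct $\chi$ with $m+1$ uniform factors, and let $f$ be a density on $(\rho/2,\rho)$ constructed in the same way. Then $|\int A^{(m+1)}f|\ge2\sin(\rho/2)$, while all derivatives of $\chi(x)f(y)$ of order $m+1$ are at most $C^mm!$. Hence
$$|\sin\delta|\le C^mm!\,(T_m+\epsilon_n),\qquad m\ge3,$$
with $C$ uniform over $\mathcal S$. This proves (ii).

For (i), fix $\alpha$ inside $I$. Put $\epsilon=n^{-1/2}$ and $\delta=2\Delta_n(b)$, with $b$ small. Then $\delta=O(b)$ uniformly in $n$, so $\alpha+\delta\in I$.

Let $W$ have two components, in distinct directions of $D$, whose densities are $f_*$ rescaled so that $E|W|^2\le1/4$. Then $\psi_W$ has compact support, and the density of $W$ satisfies
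$$f_W(v-v')\le C(1+|v'|)^8f_W(v).\tag{15}$$

The logarithm of the ratio of the characteristic functions of $\xi e(\alpha+\delta)$ and $\xi e(\alpha)$ is
$$\sum_{m\ge1}\frac{i^m}{m!}\bigl[(y\cos\delta+x\sin\delta)^m-y^m\bigr].$$
The terms with $m\le2$ equal $\log(\psi_N/\psi_{N'})$ for normal vectors $N,N'$ with second moments $O(\delta)$. By (10), the terms with $m\ge3$ and $T_m\ge\epsilon$ can be written as $\sum_jd_j(x+z_jy)$, with new Hermitian functions $d_j$ vanishing at zero. Call the sum of the remaining terms $r(x,y)$.

The products in (10) differ from $1$ by at most $C^m\delta$. Also $\delta\le4b^mm!\max(T_m,\epsilon)$ for all $m\ge3$. Hence, by (9), on any fixed bounded complex domain and for small $b$,
$$\sum_j\sup|d_j|\le\sum_{m\ge3,\ T_m\ge\epsilon}\frac{C^m\delta}{m!\,T_m}=O(b),\qquad\sup|r|\le\sum_{m\ge3,\ T_m<\epsilon}\frac{C^m\delta}{m!}=O(b\epsilon).$$

The construction in case (a) of Theorem 2, with a fixed large $\rho$, gives errors $V_\pm$ with second moments $O(b)$ which satisfy (13) on the support of $\psi_W$. Let $G_0$ and $G_1$ be the distributions of
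$$\xi e(\alpha)+N+V_++W\qquad\text{and}\qquad\xi e(\alpha+\delta)+N'+V_-+W.$$
For small $b$ both structures belong to $\mathcal S$, and $\psi_{G_1}=\psi_{G_0}e^r$.

Multiply $e^r-1$ by a fixed smooth cutoff equal to $1$ on the support of $\psi_W$. By Cauchy's estimates, the inverse transform $k$ of the product satisfies $\int(1+|v|)^8|k(v)|\,dv=O(b\epsilon)$. The densities of $G_0,G_1$ satisfy $g_1-g_0=g_0*k$, and $g_0$ inherits (15). Thus
$$|g_1/g_0-1|\le Cb\,n^{-1/2}.$$
The $\chi^2$ divergence between the laws of the two samples is at most $(1+C^2b^2/n)^n-1$, which is at most $1$ for small $b$. Their variation distance is then at most $1/2$. Under one of the two structures, any estimate therefore errs by at least $\delta/2=\Delta_n(b)$ with probability at least $1/4$. This proves (i).

The capacity criterion covers every closed $D$. For the other two classes of errors, Theorems 1 and 2 leave some borderline sets undecided. For unrestricted errors, these are the sets with $\liminf m\tau_m=0<\limsup m\tau_m$. For characteristic functions without real zeros, they are the sets for which $m^{1/2}\tau_m$ is unbounded but $\liminf m^{1/2}\tau_m/\log m=0$.
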